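# Unbiased Smoothing with Unbounded Measurement Densities: A Sharp Moment Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled conditional particle filters yield unbiased estimators of smoothing expectations. Existing guarantees for these estimators require bounded measurement densities. We replace boundedness by a conditional moment of order $\gamma_t\in(1,\infty]$ at each time $t$. For any number of particles $N\ge2$, the meeting time then has finite moments up to the order
$$p_\star=\min_t\ \gamma_t\prod_{u>t}(1-1/\gamma_u),$$
provided that $p_\star>1$. For bounded test functions the estimator is unbiased, and its variance is finite if $p_\star\ge2$. The exponent is optimal for every sequence $(\gamma_t)$ whose last term is infinite. In particular, no fixed number of moments guarantees a finite expected cost over all time horizons. The loss is caused by the initialization: when all chains start from one pilot trajectory, the optimal exponent becomes $\min_t\gamma_t$, whatever the horizon.

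## 1 Introduction

In a state space model, a latent Markov chain $x_{0:T}$ is observed through noisy measurements $y_{1:T}$. Each $x_t$ takes values in a standard Borel space, which may depend on $t$. We write $m_0$ for the initial distribution, $f_t(dx_t|x_{t-1})$ for the transitions, and $Q$ for the resulting law of $x_{0:T}$. The data are fixed and enter through the potentials $g_t(x_t)=g(y_t|x_t)\in(0,\infty)$. The smoothing distribution is
$$\pi(dx)=Z^{-1}Q(dx)\prod_{t=1}^Tg_t(x_t),$$
and the goal is to estimate $\pi(h)$ for a test function $h$.

Jacob, Lindsten and Schön (2016) proposed an estimator $H$ that combines three ingredients: the conditional particle filter of Andrieu et al. (2010), a coupling going back to Chopin and Singh (2015), and the debiasing technique of Glynn and Rhee (2014). Their Theorem 3.1 states that $H$ is unbiased with finite variance. Besides a condition on the resampling scheme, it assumes that the potentials are bounded, that the expectations of $h$ along the chain converge to $\pi(h)$, and that its moments of order $2+\delta$ stay bounded.

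Later analyses keep the bound on the potentials. Jacob et al. (2020) point out that it excludes some stochastic volatility models. Lee et al. (2020) quantify the meeting probability under this bound. They also express the belief that the method remains valid without it (their Section 5). Karjalainen et al. (2023) obtain logarithmic meeting times with backward sampling under strong mixing, and the alternative smoother of Middleton et al. (2019) is also analysed with bounded weights. Without the bound the kernel is not uniformly ergodic (Andrieu et al., 2018), so arguments based on a uniform meeting probability break down.

General results of Middleton et al. (2020) and Douc et al. (2022) accommodate meeting times with polynomial tails, but leave the tail or drift condition to be verified for each algorithm. Deligiannidis et al. (2024) obtain such tails for independent Metropolis–Hastings with unbounded weights. To our knowledge, they have not been established for coupled conditional particle filters.

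We establish them by constructing a drift function, and show that the resulting exponent is sharp. The exponent reflects a feature that independence samplers lack. A conditional particle filter can retain the beginning of a trajectory while modifying its end, and can thus move into regions that are harder and harder to leave.

Section 2 recalls the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2 Coupled conditional particle filters

### 2.1 Kernel and coupling

The conditional particle filter with $N\ge2$ particles takes a reference trajectory $x$ and sets $x_t^N=x_t$ for all $t$. Particle $N$ always has ancestor $N$. The other particles, which we call *free*, start from $m_0$, and all initial weights equal $1/N$.

At time $t\ge1$, each free particle independently selects an ancestor with probabilities $w_{t-1}^{1:N}$ and moves according to $f_t$. The new normalized weights are $w_t^k\propto g_t(x_t^k)$. Finally, an index $b_T$ is drawn from $w_T^{1:N}$, its lineage $b_{0:T}$ is traced back, and $X'=(x_0^{b_0},\dots,x_T^{b_T})$ is returned. This defines a Markov kernel $K$ with $\pi K=\pi$ (Andrieu et al., 2010).

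The coupled filter runs two such systems, with references $x$ and $\tilde x$. Free particles with the same index are initialized and propagated with common random numbers. The pairs of ancestors, and the final pair of indices, are drawn independently from a probability matrix $P$ whose marginals are the current weight vectors $w$ and $\tilde w$. The outputs $X'$ and $\tilde X'$ have laws $K(x,\cdot)$ and $K(\tilde x,\cdot)$.

### 2.2 Rhee–Glynn estimator

In the *standard initialization*, $X^{(0)}$ and $\tilde X^{(0)}$ are trajectories drawn from two independent bootstrap particle filters with $N$ particles and multinomial resampling. We denote their common law by $\mu$.

Next, $X^{(1)}\sim K(X^{(0)},\cdot)$. For $n\ge2$, the coupled filter maps $(X^{(n-1)},\tilde X^{(n-2)})$ to $(X^{(n)},\tilde X^{(n-1)})$. The meeting time and the estimator are
$$\tau=\inf\{n\ge2:X^{(n)}=\tilde X^{(n-1)}\},\qquad H=\sum_{n=0}^{\tau-1}\Delta^{(n)},$$
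where $\Delta^{(0)}=h(X^{(0)})$ and $\Delta^{(n)}=h(X^{(n)})-h(\tilde X^{(n-1)})$. The cost is proportional to $\tau$. We control $|H|$ through the larger quantity
$$S=|h(X^{(0)})|+\sum_{n=1}^{\tau-1}\big\{|h(X^{(n)})|+|h(\tilde X^{(n-1)})|\big\}.$$

## 3 Theoretical properties

### 3.1 Validity under moment conditions

We use one condition on the model and one on the algorithm.

**Assumption 1.** There are $\gamma_1,\dots,\gamma_T\in(1,\infty]$ and $B\in[1,\infty)$ such that, for all $t$ and all $x_{t-1}$,
$$\int\{1+g_t(x_t)\}^{\gamma_t}f_t(dx_t|x_{t-1})\le B^{\gamma_t}.$$
For $\gamma_t=\infty$, the condition means that $1+g_t\le B$.

Bounded potentials correspond to $\gamma_t=\infty$ for all $t$. Mbalawata and Särkkä (2016) use conditions of this type to prove the convergence of particle filters.

**Assumption 2.** The matrix $P$ is a measurable function of $(w,\tilde w)$. It satisfies $P^{ii}\ge w^i\tilde w^i$ for all $i$, and it is diagonal when $w=\tilde w$.

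This is the resampling condition of Jacob et al. (2016). It holds for index-coupled resampling, where $P^{ii}=\min(w^i,\tilde w^i)$.

With the convention $1/\infty=0$, define
$$\beta_t=\prod_{u=t+1}^T\Big(1-\frac1{\gamma_u}\Big)\quad(0\le t\le T),\qquad p_\star=\min_{1\le t\le T}\gamma_t\beta_t.$$

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold with $p_\star>1$. Let $N\ge2$ and use the standard initialization.*

*(a) For every finite $p\le p_\star$, $\mathbb E[\tau^p]<\infty$. If $h$ is bounded, then $\mathbb E[H]=\pi(h)$, and $\mathbb E[S^p]<\infty$ for every finite $p\in[1,p_\star]$.*

*(b) Let $1<r<\infty$ and $\kappa\ge0$, and suppose that $\mathbb E|h(X^{(n)})|^r\le C(n+1)^\kappa$ for all $n$. This holds with $\kappa=T+1$ whenever $Q(|h|^r)<\infty$. If $q\ge1$ satisfies*
$$\frac1q>\frac1r+\frac{1+\kappa/r}{p_\star},$$
*then $\mathbb E[H]=\pi(h)$ and $\mathbb E[S^q]<\infty$.*

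*(c) If all potentials are bounded, and $Q(|h|^q)<\infty$ for some $q\ge1$, then $\mathbb E[H]=\pi(h)$ and $\mathbb E[S^q]<\infty$.*

*Whenever $\mathbb E[S^2]<\infty$,*
$$\mathbb E[H^2]=\sum_{n\ge0}\mathbb E[(\Delta^{(n)})^2]+2\sum_{n\ge0}\sum_{\ell>n}\mathbb E[\Delta^{(n)}\Delta^{(\ell)}]<\infty.$$

The proof is in Appendix B. The theorem of Jacob et al. (2016) corresponds to part (b) with $p_\star=\infty$, $\kappa=0$, $r=2+\delta$ and $q=2$. As in their statement, finitely many initial terms can be exempted from the moment bound, provided they lie in $L^q$. Their convergence assumption is no longer needed. Part (c) gives a condition on the model and on $h$ alone, with $\delta=0$. For $\kappa=0$, the Hölder-type inequality in (b) is the one that appears in Douc et al. (2022).

### 3.2 Optimality of the exponent

The factors $1-1/\gamma_u$ cannot be removed.

**Theorem 3.2.** *Let $\gamma_1,\dots,\gamma_{T-1}\in(1,\infty]$, let $\gamma_T=\infty$, and let $p_\star<p<\infty$. There exist a model satisfying Assumption 1 and a function $h$ with values in $\{-1,1\}$ with the following property. For every $N\ge2$ and every scheme satisfying Assumption 2, the standard initialization gives $\tau<\infty$ almost surely, but*
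$$\mathbb E[\tau^p]=\infty\qquad\text{and}\qquad\mathbb E|H|^p=\infty.$$

The proof is in Appendix C. Consider the class of models defined by such a sequence $(\gamma_t)$. By Theorems 3.1 and 3.2, *the estimator has finite variance for every model in the class and every bounded $h$ if and only if $p_\star\ge2$.* When $p_\star<1$, it may have infinite expected cost and no expectation at all. Validity without bounded potentials therefore depends on $p_\star$.

The following heuristic guides both proofs. A trajectory segment $x_{0:t}$ whose potentials have a large product $M_t$ is retained for about $M_t$ iterations. These iterations propose about $M_t$ new values of $x_t$, and the largest of their potentials can be of order $M_t^{1/\gamma_t}$. The product can thus keep growing until $M_t\approx M_{t-1}M_t^{1/\gamma_t}$, that is, until $M_t\approx M_{t-1}^{\gamma_t/(\gamma_t-1)}$.

### 3.3 A common initial trajectory

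Suppose now that both chains start from the same fixed trajectory, as in Douc et al. (2022, Section 2.3); see also Karjalainen et al. (2023, Algorithm 3). Write
$$W(x)=\prod_{t=1}^T\{1+g_t(x_t)\},\qquad\gamma_{\min}=\min_t\gamma_t.$$

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold, and let $N\ge2$. Let $p\in(1,\gamma_{\min}]$ be finite, and suppose that $\pi(|h|^pW^{p-1})<\infty$. For $\pi$-almost every $x$, the initialization $X^{(0)}=\tilde X^{(0)}=x$ gives*
$$\mathbb E[H]=\pi(h),\qquad\mathbb E[\tau^p]<\infty,\qquad\mathbb E[S^p]<\infty.$$
*Conversely, for every finite $p>\gamma_{\min}$ there are a model satisfying Assumption 1 and a bounded $h$ such that $\mathbb E[\tau^p]=\mathbb E|H|^p=\infty$ from every $x$.*

The proof is in Appendix D. Two conditional moments and $\pi(h^2W)<\infty$ thus give a finite variance, for any horizon. With bounded potentials, $\pi(h^2)<\infty$ is enough.

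### 3.4 Practical considerations

Assumption 1 holds with $\gamma_t=\gamma$ when the transition densities are bounded and the observation noise is additive with a density in $L^\gamma$. For example, Gamma noise with shape $k<1$ gives unbounded potentials, and the assumption holds for every $1<\gamma<1/(1-k)$.

Suppose that $m<T$ of the potentials are unbounded, each with $\gamma$ conditional moments, and that the last potential is bounded. Then
$$p_\star=\gamma(1-1/\gamma)^{m-1}.$$
To guarantee a finite variance under the standard initialization, $\gamma$ must therefore grow like $m/\log m$. For $\gamma=10$, the guarantee holds exactly when $m\le16$, and the expected cost can be infinite when $m\ge23$.

Theorem 3.3 suggests a simple remedy. Run one particle filter, keep one trajectory $x$, and start both chains of every replicate from $x$. Since $\mu\ll\pi$, the theorem applies almost surely. Conditionally on $x$, the replicates are independent and unbiased. If the theorem applies with $p=2$, the usual confidence intervals are asymptotically valid.

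The stochastic volatility model with a zero observation does not satisfy Assumption 1, because its conditional moments are unbounded in $x_{t-1}$. The following complement, proved in Appendix B.3, covers it.

**Proposition 3.4.** *Replace Assumption 1 by the condition that $Q(g_t^k)<\infty$ for all $t$ and all $k\ge1$. Then parts (a) and (b) of Theorem 3.1 hold with $p_\star=\infty$.*

Indeed, if $y_t\sim\mathcal N(0,e^{x_t})$ and the latent process is Gaussian, then $g_t(x_t)\le e^{-x_t/2}$ has moments of all orders for every data set.

## 4 Discussion

Bounded measurement densities are not needed for unbiased smoothing with coupled conditional particle filters. The number of moments needed in their place depends strongly on the initialization. It grows with the number of unbounded potentials under independent particle filter starts, and it equals two under a common pilot start.

Three limitations remain. First, the constants depend on $N$ and $T$, so the results concern validity and do not indicate how to choose $N$. Second, Theorem 3.2 uses a bounded final potential. If $T\ge2$ and all $\gamma_t$ equal a finite $\gamma$, with $p_\star>1$, the results only place the optimal exponent between $\gamma(1-1/\gamma)^{T-1}$ and $\gamma(1-1/\gamma)^{T-2}$. Third, we do not determine whether the expected cost is always finite when $p_\star=1$.

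## Appendix A. Intermediate results

Throughout, $c$ and $C$ are positive finite constants that may change from line to line. For a trajectory $x$, set
$$G_0(x)=1,\qquad G_t(x)=1+g_t(x_t),\qquad W_t(x)=\prod_{u\le t}G_u(x),$$
so that $W=W_T$.

Let $Q_i(x,\cdot)$ be the law of a trajectory that agrees with $x$ up to time $i$ and then follows the transitions, with $Q_{-1}(x,\cdot)=Q$. For one run of the conditional particle filter, let $I$ be the last time at which $b_t=N$, with $I=-1$ if there is none. Then $X'_{0:I}=x_{0:I}$.

We write $(Y_k,\tilde Y_k)_{k\ge0}$ for a chain driven by the coupled filter, $\mathcal F_k$ for its filtration, and $\vartheta=\inf\{k\ge1:Y_k=\tilde Y_k\}$. The estimator corresponds to $(Y_k,\tilde Y_k)=(X^{(k+1)},\tilde X^{(k)})$ and $\vartheta=\tau-1$.

### A.1 One step of the filter

Part (iii) of the next lemma adapts the use of Jensen's inequality in Lindsten et al. (2015) and Andrieu et al. (2018).

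**Lemma A.1.**

*(i) Under Assumption 2, $\mathbb P(X'=\tilde X')\ge c\{W(x)W(\tilde x)\}^{1-N}$ for all references $x,\tilde x$. If $x=\tilde x$, then $X'=\tilde X'$.*

*(ii) For every $\varphi\ge0$ and $-1\le i<T$,*
$$\mathbb E_x[\varphi(X')\mathbf 1(I=i)]\le N^{T+1}\int Q_i(x,dz)\,\varphi(z)\prod_{t>i}\min\Big\{1,\frac{G_t(z)}{G_t(x)}\Big\}.$$
*Moreover, $\mu\le N^{T+1}Q$.*

*(iii) Let $\nu$ be the probability measure proportional to $\pi(dz)/W(z)$. Under Assumption 1, $\nu\le CQ$, and there is $c_0>0$ such that $K(x,\cdot)\ge c_0\nu/W(x)$ for all $x$.*

*Proof.* (i) Condition on the random numbers used for initialization and propagation. Consider the event that every pair of indices drawn, including the final one, equals $(1,1)$. On this event the free particles $\xi_t^k$ are the same in both systems, they do not depend on the references, and $X'=\tilde X'$.

Along this genealogy, $w_0^1=1/N$, and for $t\ge1$,
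$$w_t^1=\frac{g_t(\xi_t^1)}{g_t(x_t)+\sum_{k<N}g_t(\xi_t^k)}\ge\frac{\zeta_t}{G_t(x)},\qquad\zeta_t=\frac{g_t(\xi_t^1)}{1+\sum_{k<N}g_t(\xi_t^k)}>0.$$
The same holds for $\tilde w_t^1$ with $\tilde x$. At each time, at most $N-1$ pairs are drawn, and each equals $(1,1)$ with probability at least $w_t^1\tilde w_t^1$. This gives the bound with $c=\mathbb E[(N^{-1}\prod_t\zeta_t)^{2(N-1)}]>0$.

If $x=\tilde x$, then by induction on $t$ all resampling matrices are diagonal and the two systems coincide.

(ii) Fix one of the at most $N^{T+1}$ lineages with $I=i$. For $t>i$, its state $z_t$ is drawn from $f_t(\cdot|z_{t-1})$, or from $m_0$ if $t=0$. That state must then be selected, either by the next particle of the lineage or at the final draw. For $t\ge1$, this has conditional probability
$$w_t^{b_t}\le\frac{g_t(z_t)}{g_t(z_t)+g_t(x_t)}\le\min\Big\{1,\frac{G_t(z)}{G_t(x)}\Big\}.$$
This bound does not depend on the other free particles. We can therefore integrate from time $T$ backwards, bounding the remaining selection probabilities by one, and then sum over lineages. For the bootstrap filter, bounding every selection probability by one gives $\mu\le N^{T+1}Q$.

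(iii) Keep only the lineage $b_0=\dots=b_T=1$. For $t\ge1$, condition on the past, on the ancestors of the particles at time $t$, and on $x_t^1=z_t$. The total potential of the other free particles has conditional mean at most $NB$. By Jensen's inequality, the conditional mean of $w_t^1$ is at least
$$\frac{g_t(z_t)}{g_t(z_t)+g_t(x_t)+NB}\ge\frac{g_t(z_t)}{NB\,G_t(z)G_t(x)}.$$
Integrating backwards as in (ii) gives
$$K(x,dz)\ge\frac{Q(dz)}{N(NB)^TW(x)}\prod_{t=1}^T\frac{g_t(z_t)}{G_t(z)}.$$
The measure $Q(dz)\prod_tg_t(z_t)/G_t(z)$ is a positive multiple of $\nu$, and it is dominated by $Q$. ∎

### A.2 From a drift condition to moments

The next lemma is a version of the polynomial drift argument of Jarner and Roberts (2002). Middleton et al. (2020) use drift conditions of this kind for meeting times.

**Lemma A.2.** *Let Assumption 2 hold and let $1<p<\infty$. Suppose that $\Phi$, with values in $[1,\infty]$, and $\varphi$, with values in $[1,\infty)$, satisfy*
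$$K\Phi+c_1\varphi\,\Phi^{1-1/p}+c_1W^{p-1}\le\Phi+d\tag{1}$$
*for some constants $c_1,d>0$. If $\mathbb E[\Phi(Y_0)+\Phi(\tilde Y_0)]<\infty$, then $\vartheta$, $\sum_{k<\vartheta}\varphi(Y_k)$ and $\sum_{k<\vartheta}\varphi(\tilde Y_k)$ belong to $L^p$.*

*Proof.* By (1), $\Phi(Y_k)$ and $\Phi(\tilde Y_k)$ are integrable for each $k$. We use two elementary facts. For $a\ge0$ and a random variable $U\ge0$, Minkowski's inequality gives
$$\mathbb E[(a+U^{1/p})^p]\le\{a+(\mathbb EU)^{1/p}\}^p.\tag{2}$$
For $y>0$ and $y+e\ge0$, concavity gives
$$(y+e)^{1/p}\le y^{1/p}+e\,y^{1/p-1}/p.\tag{3}$$

*The meeting time.* Choose $L$ with $c_1L^{p-1}\ge2d$. By Lemma A.1(i), the meeting probability is at least some $\varepsilon>0$ when both references have $W\le L$. Put
$$\bar\Phi_k=\{\Phi(Y_k)+\Phi(\tilde Y_k)+2d/\varepsilon\}\mathbf 1(\vartheta>k).$$

Apply (1) to both chains. If either chain has $W>L$, the constant $2d$ is absorbed by $c_1W^{p-1}$. Otherwise it is absorbed by the term $2d/\varepsilon$, which vanishes with probability at least $\varepsilon$. Hence, on $\{\vartheta>k\}$,
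$$\mathbb E[\bar\Phi_{k+1}|\mathcal F_k]\le\bar\Phi_k-c_1\{\Phi(Y_k)^{1-1/p}+\Phi(\tilde Y_k)^{1-1/p}\}\le\bar\Phi_k-c_2\bar\Phi_k^{1-1/p}$$
for some $c_2>0$, where the last step uses $\Phi\ge1$.

By (2) and (3), the process $\{c_2(k\wedge\vartheta)/p+\bar\Phi_k^{1/p}\}^p$ is a supermartingale. Therefore $\mathbb E[\vartheta^p]\le(p/c_2)^p\,\mathbb E[\bar\Phi_0]<\infty$.

*The sums.* Let $A_k=\sum_{j<k}\varphi(Y_j)$ and $R_k=c_1A_k/p+\Phi(Y_k)^{1/p}$, so that $R_k\ge1$. By (1)–(3),
$$\mathbb E[R_{k+1}^p|\mathcal F_k]\le(R_k+d/p)^p\le R_k^p+CR_k^{p-1}.$$
In particular, every $R_k$ is in $L^p$. Stopping at $\vartheta\wedge n$ gives
$$\mathbb E[A_{\vartheta\wedge n}^p]\le C+C\,\mathbb E[\vartheta A_{\vartheta\wedge n}^{p-1}]+C\,\mathbb E\sum_{k<\vartheta}\Phi(Y_k)^{1-1/p}.$$

Summing (1) over $k<\vartheta$ bounds the last expectation by $\{\mathbb E\Phi(Y_0)+d\,\mathbb E\vartheta\}/c_1$. Hölder's inequality then gives
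$$\|A_{\vartheta\wedge n}\|_p^p\le C+C\|\vartheta\|_p\|A_{\vartheta\wedge n}\|_p^{p-1}.$$
Thus $\|A_{\vartheta\wedge n}\|_p$ is bounded in $n$, and $A_\vartheta\in L^p$ by monotone convergence. The second chain is treated in the same way. ∎

### A.3 Unbiasedness

**Lemma A.3.** *Let Assumption 2 hold, and let $X^{(0)}$ and $\tilde X^{(0)}$ have the same law $\lambda$. Suppose that coupled chains started from $\lambda\otimes\pi$ meet almost surely, that $\mathbb E[\tau]<\infty$, and that $\mathbb E[S]<\infty$. Then $\pi(|h|)<\infty$ and $\mathbb E[H]=\pi(h)$.*

*Proof.* By Lemma A.1(i), the chains stay together after meeting. The coupling inequality thus gives $\lambda K^n\to\pi$ in total variation. For bounded $h$, dominated convergence and telescoping yield
$$\mathbb E[H]=\lim_n\sum_{k\le n}\mathbb E[\Delta^{(k)}]=\lim_n\lambda K^nh=\pi(h).$$

For general $h$, applying this identity to $|h|\wedge L$ shows that $\pi(|h|)\le\mathbb E[S]$. Now apply it to the truncation of $h$ to $[-L,L]$ and let $L\to\infty$, with $S$ as the dominating variable. ∎

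## Appendix B. Proof of Theorem 3.1

### B.1 A drift function for the conditional particle filter

Fix a finite $p\in(1,p_\star]$. For $\eta\in(0,1]$, define
$$\lambda_t=(B/\eta)^{T-t},\qquad v_t(x)=\{\lambda_tW_t(x)\}^{1/\beta_t},\qquad V(x)=\max_{0\le t\le T}v_t(x).$$
Note that $v_0$ is a constant and that $V\ge v_T=W\ge1$.

**Lemma B.1.** *Under Assumption 1, $Q(V^p)<\infty$. For $\eta$ small enough, there is $d<\infty$ such that*
$$KV^p\le V^p-\frac{c_0}2\,\frac{V^p}W+d.$$

*Proof.* Fix a number $v\ge v_0$. For a trajectory $z$, let
$$V_t(z)=\max\{v,v_0(z),\dots,v_t(z)\},\qquad D_t=V_t^p-V_{t-1}^p\ge0.$$
Then $V_0=v$ and $V_T=\max(v,V)$. Both $V_t$ and $D_t$ depend only on $z_{0:t}$.

*Step 1: growth under the latent dynamics.* We claim that, for all $z_{0:t-1}$,
$$\int D_t\,f_t(dz_t|z_{t-1})\le\eta\,V_{t-1}^{p-\beta_t}.\tag{4}$$

If $\gamma_t=\infty$, then $\beta_{t-1}=\beta_t$ and $\lambda_tG_t\le\lambda_{t-1}$. Hence $v_t\le v_{t-1}$ and $D_t=0$.

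If $\gamma_t<\infty$, then since $p\le\gamma_t\beta_t$,
$$D_t\le v_t^p\mathbf 1(v_t>V_{t-1})\le v_t^{\gamma_t\beta_t}V_{t-1}^{p-\gamma_t\beta_t}=(\lambda_tW_{t-1}G_t)^{\gamma_t}V_{t-1}^{p-\gamma_t\beta_t}.$$
We also have $\lambda_{t-1}W_{t-1}\le V_{t-1}^{\beta_{t-1}}$. By Assumption 1, the integral in (4) is therefore at most
$$(B\lambda_t/\lambda_{t-1})^{\gamma_t}\,V_{t-1}^{\gamma_t\beta_{t-1}+p-\gamma_t\beta_t}=\eta^{\gamma_t}V_{t-1}^{p-\beta_t}.$$
The equality uses $\gamma_t\beta_{t-1}=(\gamma_t-1)\beta_t$. This proves (4).

Since $V_{t-1}\ge1$ and $\eta\le1$, inequality (4) shows that each transition at most doubles the mean of $V_t^p$. Taking $v=v_0$ gives $Q(V^p)\le2^Tv_0^p<\infty$.

From now on, fix a reference $x$ and take $v=V(x)$. Under $Q_i(x,\cdot)$ we have $V_u=v$ for $u\le\max(i,0)$. For $t>i$ with $t\ge1$, it follows that $Q_i(x,V_{t-1}^p)\le2^Tv^p$. Using (4) and $V_{t-1}\ge v$, we obtain
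$$Q_i(x,D_t)\le2^T\eta\,v^{p-\beta_t}.\tag{5}$$

*Step 2: upward moves of the filter.* On $\{I\ge t\}$ we have $D_t(X')=0$. For $i<t$, apply Lemma A.1(ii) to $D_t$. Bound the factors at times $u\le t$ by one, and those at times $u>t$ by $G_u(z)/G_u(x)$. Integrating $z_{t+1:T}$ with Assumption 1 gives
$$\mathbb E_x[D_t(X')\mathbf 1(I=i)]\le N^{T+1}B^T\,\frac{W_t(x)}{W(x)}\,Q_i(x,D_t).$$

Since $\lambda_t\ge1$, we have $W_t(x)\le v^{\beta_t}$, which cancels the factor $v^{-\beta_t}$ in (5). Summing over $i$ and $t$ yields
$$\mathbb E_x[\max\{v,V(X')\}^p]\le v^p+C_1\eta\,\frac{v^p}{W(x)},\tag{6}$$
where $C_1$ depends only on $N$, $T$ and $B$.

*Step 3: downward moves.* By Lemma A.1(iii),
$$\mathbb E_x[\{v^p-V(X')^p\}_+]\ge\frac{c_0}{W(x)}\{v^p-\nu(V^p)\}.\tag{7}$$
Here $\nu(V^p)\le CQ(V^p)<\infty$.

We have $V^p=\max(v,V)^p-(v^p-V^p)_+$. Neither $c_0$ nor $C_1$ depends on $\eta$, so we may choose $\eta\le c_0/(2C_1)$. Subtracting (7) from (6) proves the lemma with $d=c_0\nu(V^p)$. ∎

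### B.2 Completion of the proof

*Part (a).* It suffices to consider $p>1$. Since $V\ge W$, we have $V^p/W\ge V^{p-1}\ge W^{p-1}$. Lemma B.1 therefore gives (1) with $\Phi=V^p$, $\varphi=1$ and $c_1=c_0/4$.

By Lemma A.1(ii), $\mu(\Phi)<\infty$, and by (1), $\mu K\Phi\le\mu(\Phi)+d$. Lemma A.2 then gives $\mathbb E[\tau^p]<\infty$. Because $\Phi$ is finite everywhere, the same lemma shows that the chains meet almost surely from every pair of trajectories.

Lemma A.3 thus applies whenever $\mathbb E[S]<\infty$, and only the moments of $S$ remain to be bounded. For bounded $h$, it suffices to note that $S\le2\tau\sup|h|$.

*Part (b).* For $\psi\ge0$, define $M_t(x)=Q_t(x,\psi)$ for $-1\le t\le T$. Then $M_T=\psi$ and $M_{-1}=Q(\psi)$. On $\{I\ge t\}$ we have $M_t(X')=M_t(x)$. Since $Q_iM_t=M_i$ for $i<t$, Lemma A.1(ii) gives
$$\mathbb E_x[M_t(X')\mathbf 1(I<t)]\le N^{T+1}\sum_{i<t}M_i(x).\tag{8}$$

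Hence $KM_t\le M_t+N^{T+1}\sum_{i<t}M_i$. For any initial law $\lambda\le CQ$, induction on $t$ gives $\lambda K^nM_t\le C(n+1)^{t+1}Q(\psi)$. In particular,
$$\lambda K^n\le C(n+1)^{T+1}Q.\tag{9}$$
This proves the claim about $\kappa=T+1$.

Now fix $\epsilon>0$. Hölder's inequality for sums, together with $n+1\le\tau$ for $n<\tau$, gives
$$\sum_{n<\tau}|h(X^{(n)})|\le\tau^{1+(\kappa+\epsilon)/r}\Big\{\sum_{n\ge0}\frac{|h(X^{(n)})|^r}{(n+1)^{\kappa+1+\epsilon}}\Big\}^{1/r}.$$
The second factor belongs to $L^r$ by hypothesis. Choose $\epsilon$ and a finite $p\le p_\star$ such that
$$\frac1q\ge\frac1r+\frac{1+(\kappa+\epsilon)/r}{p}.$$
By part (a) and Hölder's inequality, the product is in $L^q$. The same argument applies to $\tilde X^{(n)}$, which has the law of $X^{(n)}$. Thus $S\in L^q$.

*Part (c).* With bounded potentials, Lemma A.1(i) gives a uniform lower bound $\varepsilon>0$ on the meeting probability. Take $\psi=|h|^q$ and set $e_t(k)=\mathbb E[M_t(Y_k)\mathbf 1(\vartheta>k)]$. These numbers are finite by (9).

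Split the next step according to whether $I\ge t$, and use (8). This gives
$$e_t(k+1)\le(1-\varepsilon)e_t(k)+N^{T+1}\sum_{i<t}e_i(k),\qquad-1\le t\le T.$$
The system is triangular with diagonal entries $1-\varepsilon$. Therefore $e_T(k)=\mathbb E[|h(Y_k)|^q\mathbf 1(\vartheta>k)]$ decays geometrically. The same holds for $\tilde Y_k$, and $h(X^{(0)})\in L^q$ because $\mu\le CQ$. Minkowski's inequality yields $S\in L^q$.

Finally, $\sum_n|\Delta^{(n)}|\le S$. When $S\in L^2$, the formula for $\mathbb E[H^2]$ follows from Fubini's theorem. ∎

### B.3 Proof of Proposition 3.4

Lemma A.1(i)–(ii) and inequality (9) do not use Assumption 1. Consider coupled chains whose initial marginals are dominated by a multiple of $Q$. During the first $n$ steps, either both chains stay in $\{W\le L\}$ or one of them leaves it. Hence
$$\mathbb P(\vartheta>n)\le(1-cL^{2-2N})^n+Cn^{T+2}Q(W>L).$$

By Hölder's inequality, $W$ has moments of all orders under $Q$. With $L=n^{1/(4N)}$, both terms decay faster than any power of $n$. Thus $\tau$ has moments of all orders.

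The same bound shows that chains started from $Q\otimes Q$ meet almost surely. So do chains started from $\mu\otimes\pi\ll Q\otimes Q$. Lemma A.3 therefore applies, and the bounds on $S$ in parts (a) and (b) follow as before. ∎

## Appendix C. Proof of Theorem 3.2

### C.1 The model

Let $s$ satisfy $p_\star=\gamma_s\beta_s$. Then $\gamma_s<\infty$ and $s<T$. For an integer $J\ge1$, put $m=(T-s-1)J$, and put $i_t=(t-s-1)J$ for $s<t<T$. Define
$$\ell_0=1,\qquad\ell_i=\ell_{i_t}+\ell_{i-1}/\gamma_t\quad\text{for }i_t<i\le i_t+J.$$
This sequence is nondecreasing, and
$$\ell_m=\prod_{s<t<T}\big(1+\gamma_t^{-1}+\dots+\gamma_t^{-J}\big)\longrightarrow1/\beta_s\qquad\text{as }J\to\infty.$$
Since $p>\gamma_s\beta_s$, we can fix $J$ and $\gamma'>\gamma_s$ such that $p\ell_m\ge\gamma'$.

From time $s$ onwards, a state consists of a *scale* $A\ge1$, a *sign* $\sigma\in\{-1,1\}$ and an integer *rank*. The state space at each time contains only the ranks that can be reached at that time. The model is as follows.

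- Before time $s$, the state is constant and $g_t=1$.
- At time $s$, draw $A$ with $\mathbb P(A>u)=u^{-\gamma'}$ for $u\ge1$, and draw an independent uniform sign. The rank is $0$ and $g_s=A$. The scale and the sign never change afterwards.
- At a time $s<t<T$, a state of rank $i_t$ moves to each rank $i\in\{i_t+1,\dots,i_t+J\}$ with probability $A^{-\ell_{i-1}}/(2J)$. After such a move, $g_t=A^{\ell_{i-1}/\gamma_t}$. In all other cases the state is unchanged and $g_t=1$.
- At time $T$, the state is unchanged, and $g_T=A^{-(m-i)\ell_m}$ at rank $i$.

Any positive potential is the value at $y_t=0$ of an exponential density with that rate, so this is a state space model.

Assumption 1 holds. Indeed, $\mathbb E[A^{\gamma_s}]<\infty$ and $g_T\le1$. For $s<t<T$, the conditional mean of $g_t^{\gamma_t}$ is at most $3/2$ if $\gamma_t<\infty$, and $g_t=1$ otherwise.

A trajectory is determined by its scale, its sign and its final rank $i$. By the definition of $\ell_i$,
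$$\prod_{t=s}^{T-1}g_t=A^{\ell_i}.\tag{10}$$

### C.2 Transitions of the filter

Take a reference with scale $A$ and rank $i$. The constants below do not depend on $A$.

*Losing the scale.* This requires $I<s$. By Lemma A.1(ii), Assumption 1 and (10), its probability is at most $C/\prod_{t\ge s}G_t(x)\le CA^{-\ell_i}$.

*Keeping the scale and lowering the rank.* The final potential of a particle with the same scale and a lower rank is at most $A^{-\ell_m}$ times that of the reference. The probability of this move is thus at most $NA^{-\ell_m}\le NA^{-\ell_i}$.

*Keeping the scale and raising the rank.* Suppose that $i<m$, and let $t$ satisfy $i_t\le i<i_t+J$. At time $t-1$, the reference has rank $i_t$ and potential at least one. Consider the following events in turn.

1. All free particles at time $t$ select the reference as their ancestor. By Jensen's inequality, this has probability at least $(1+NB)^{1-N}$.
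2. Particle 1 moves to rank $i+1$, and the other free particles do not move. This has conditional probability at least $2^{-N}A^{-\ell_i}/(2J)$.
3. Every later index drawn equals 1, and no free particle moves again. Along this event, particle 1 has maximal weight at every time from $t$ to $T$. Each index draw thus succeeds with probability at least $1/N$, and each particle stays put with probability at least $1/2$.

On the intersection of these events, the output has scale $A$ and rank $i+1$. The rank therefore increases with probability at least $cA^{-\ell_i}$.

It follows that, when the chain leaves a state of rank $i<m$, it moves to a higher rank with the same scale with probability at least $c/(c+C)$. From any rank, it thus reaches rank $m$ before losing its scale with probability bounded below uniformly in $A$. It then leaves rank $m$ with probability at most $CA^{-\ell_m}$ per iteration.

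Let $A_0$ be the scale of $X^{(0)}$, and let $D$ be the number of $n\ge0$ for which $X^{(n)}$ has scale $A_0$. We have shown that
$$\mathbb P\big(D\ge cA_0^{\ell_m}\,\big|\,X^{(0)}\big)\ge c.\tag{11}$$

### C.3 Divergence of the moments

In the bootstrap filter, the largest scale at time $s$ exceeds $u$ with probability at least $u^{-\gamma'}$. The particle carrying it has maximal weight, so all particles at time $s+1$ descend from it with conditional probability at least $N^{-N}$. Hence $\mathbb P(A_0>u)\ge N^{-N}u^{-\gamma'}$. By (11) and $p\ell_m\ge\gamma'$,
$$\mathbb E[D^p]\ge c\,\mathbb E[A_0^{p\ell_m}]=\infty.$$

The scale of $\tilde X^{(0)}$, and all scales drawn later, have continuous distributions and are independent of $A_0$. Almost surely, then, the second chain never has scale $A_0$, and the first chain never regains it once it is lost. Thus $\tau\ge D$ and $\mathbb E[\tau^p]=\infty$.

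Nevertheless, $\tau$ is almost surely finite. The construction in Appendix D.1, with $h=0$, provides a function satisfying (1) that is finite $\pi$-almost everywhere. Since $\mu\ll\pi$ and $\mu K\ll\pi$, Lemma A.2 applies conditionally on $(X^{(1)},\tilde X^{(0)})$.

Let $h$ be the sign of the trajectory, and let $\sigma_0=h(X^{(0)})$. Signs affect neither the weights nor the resampling matrices. They do not affect the meeting time either, because equal scales almost surely come from the same draw and so carry the same sign. Therefore
$$H=\sigma_0D+H',$$
where $(D,H')$ is independent of the uniform sign $\sigma_0$. Since $\max(|H'+D|,|H'-D|)\ge D$, we conclude that $\mathbb E|H|^p\ge\frac12\mathbb E[D^p]=\infty$. ∎

## Appendix D. Proof of Theorem 3.3

### D.1 Sufficiency

We build a second drift function from the residual kernel of the splitting technique of Nummelin (1978). Put
$$\rho=c_0/W,\qquad R(x,\cdot)=K(x,\cdot)-\rho(x)\nu.$$
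By Lemma A.1(iii), $R$ is a nonnegative kernel, $\rho\le1$, and $\nu(dx)=\rho(x)\pi(dx)/\pi(\rho)$.

Invariance gives $\pi=\pi(\rho)\nu+\pi R$. Iterating this identity yields $\pi\ge\pi(\rho)\sum_{n\ge0}\nu R^n$. For $\psi\ge0$, define $\Gamma\psi=\sum_{n\ge0}R^n(\rho\psi)$. Then
$$\Gamma\psi=\rho\psi+R\Gamma\psi,\qquad\nu(\Gamma\psi)\le\frac{\pi(\rho\psi)}{\pi(\rho)}=\nu(\psi).\tag{12}$$

Let $\varphi=1+|h|$ and $\Psi=(\varphi W)^p$. Since $p\le\gamma_{\min}$, successive conditioning gives $\pi(W^{p-1})\le Q(W^p)/Z\le B^{pT}/Z$. Together with the hypothesis on $h$, this shows that $\nu(\Psi)<\infty$.

Set
$$\Phi_0=\sum_{k\ge1}2^{-k}\Gamma^k\Psi,\qquad\Phi=1+\Phi_0.$$
By (12), $\nu(\Phi_0)\le\nu(\Psi)$. Since $\nu$ and $\pi$ are equivalent, $\Phi$ is finite $\pi$-almost everywhere.

We have $\Phi_0=\frac12\Gamma(\Psi+\Phi_0)$, so (12) gives $\Phi_0=R\Phi_0+\frac12\rho(\Psi+\Phi_0)$. Consequently,
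$$K\Phi+\frac{c_0}2\,\frac{\Psi+\Phi}W\le\Phi+\nu(\Psi)+1.$$
Moreover, $(\Psi+\Phi)/W\ge W^{p-1}$, and
$$\frac{\Psi+\Phi}W\ge\frac{\Psi^{1/p}\Phi^{1-1/p}}W=\varphi\,\Phi^{1-1/p}.$$
Thus (1) holds with $c_1=c_0/4$.

Let $x$ satisfy $\Phi(x)<\infty$. Then $K\Phi(x)<\infty$, and Lemma A.2 gives $\tau\in L^p$ and $S\in L^p$. The same lemma shows that chains started from $(x,z)$ meet almost surely for $\pi$-almost every $z$. Lemma A.3 with $\lambda=\delta_x$ gives $\mathbb E[H]=\pi(h)$.

### D.2 Optimality

Choose $s$ with $\gamma_s=\gamma_{\min}<p$. Use the scale and sign of Appendix C with $\gamma'=p$, and no ranks. Take $g_s=A$ and all other potentials equal to one. Assumption 1 holds.

Fix any starting trajectory $x$. By Lemma A.1(iii), $X^{(1)}$ has a newly drawn scale exceeding $u$ with probability at least $c_xu^{-p}$, for some $c_x>0$. By Lemma A.1(ii), a scale $A$ is lost with probability at most $C/A$ per iteration.

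Let $D$ be the number of iterations for which the first chain carries this new scale, with $D=0$ if $X^{(1)}$ keeps the scale of $x$. The two bounds give $\mathbb E[D^p]=\infty$.

The new scale is drawn in the uncoupled first step, so the second chain almost surely never carries it. Hence $\tau\ge D$. The sign argument of Appendix C.3, applied to the sign drawn with this scale, gives $\mathbb E|H|^p\ge\frac12\mathbb E[D^p]=\infty$. ∎
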